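# Convergence of two-timescale mean-field gradient descent-ascent with arbitrarily strong interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field gradient descent-ascent (GDA) is a basic method for computing mixed Nash equilibria of entropy-regularized zero-sum games. For payoffs that are strongly convex-concave only at large distance, An and Lu proved exponential convergence when the temperature is high *and* the players interact weakly. We show that a hypothesis of either kind suffices alone. The main result is global exponential convergence above an explicit temperature that is independent of the interaction strength, the dimension and the learning rate ratio. The proof rests on a dimension-free convexity estimate for nonconvex potentials along optimal transport.

## 1 Introduction

A min-max problem $\min_x\max_yK(x,y)$ may have no saddle point. A standard remedy is to let the players choose probability distributions and to add an entropy penalty at temperature $\beta^{-1}$. Under mild conditions the resulting game has a unique mixed Nash equilibrium (MNE) [8]. Mean-field GDA looks for it by Wasserstein gradient descent in one variable and ascent in the other, with learning rate ratio $\eta$.

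Global convergence is known in three regimes:

- well-separated timescales [12, 13];
- strongly convex-concave payoffs [6, 7];
- interaction that is weak compared with each player's own relaxation rate [2, 19].

The general question was posed in [19]. The equilibrium has since been shown to be locally stable [3, 18, 20], while strong interaction at low temperature can cause permanent oscillation [17].

For locally nonconvex-nonconcave payoffs on Euclidean space, the closest result is Theorem 5.1 of An and Lu [2]. Its hypotheses force $L_XL_Y\le\kappa_x\kappa_y/4$, where $L_X,L_Y$ measure the interaction and $\kappa_x,\kappa_y$ the convexity and concavity at large distance. Heating does not lift this restriction, because the relaxation rate in a quadratic well does not grow with temperature. This leads to the question:

> *Does high temperature alone make mean-field GDA converge, however strongly the players interact?*

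### 1.1 Contributions

- We answer the question affirmatively for every payoff in the class of [2], and for a larger class. Above an explicit temperature, a weighted $W_2$ distance to the MNE decays monotonically for every $\eta$. The rate tends to the optimal value $\min\{\kappa_x,\eta\kappa_y\}$ as $\beta\to0$ (Theorem 4.1).
- We obtain the $W_1$ convergence of [2] under either our temperature condition or an interaction condition (Theorem 4.2). The second alternative is a routine refinement of the coupling argument, and it covers every case of [2, Theorem 5.1].
- We show that our temperature threshold for monotone decay is sharp up to a universal constant when the nonconvexity exceeds the confinement. For payoffs in the class of [2], we also show that convergence itself can fail at low temperature (Section 5).

### 1.2 Related works

**Mean-field GDA.** The interaction terms cancel in the derivative of the squared Wasserstein distance. This underlies the convex-concave results [6, 7], and a linearized version is used in [20]. We use the same cancellation. The new step is to control the remaining terms globally without convexity.

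**Wasserstein dissipation.** Bolley, Gentil and Guillin [5] introduced WJ inequalities, which give monotone $W_2$ decay for a single Fokker–Planck equation. Their perturbation criterion requires the added negative curvature to be smaller than the unperturbed WJ constant. Theorem 3.3 is an inequality of this type for two different potentials, and it allows any ratio of negative curvature to confinement. Monmarché [16] obtains $W_2$ contraction with a prefactor for diffusions at high temperature by another method. Comparison with a strongly convex potential at bounded distance, as in Lemma 3.1, is used in [14, 21].

**Coupling methods.** Our $W_1$ estimates use Eberle's reflection coupling [9]. It was applied to weakly interacting systems in [10, 11] and to GDA in [2]. Choosing the distance function through a Poisson equation follows [11].

**Organization.** Section 2 fixes notation and summarizes the results. Section 3 proves the convexity estimate, and Section 4 the convergence theorems. Section 5 gives the counterexamples. Appendix A constructs the equilibrium.

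## 2 Setup and main results

We write $\mathcal P_k$ for the probability measures with finite $k$-th moment and $W_k$ for the Wasserstein distances. We set $H(p)=\int p\log p$, denote relative entropy by $\mathrm{KL}$, and write $D^+$ for the upper right Dini derivative in time.

### 2.1 The continuous game

The strategy spaces are Euclidean, of any dimensions. Throughout, $K\in C^1$ and

$$
\begin{aligned}
\|\nabla_xK(x,y)-\nabla_xK(x',y')\|&\le l_X\|x-x'\|+L_Y\|y-y'\|,\\
\|\nabla_yK(x,y)-\nabla_yK(x',y')\|&\le L_X\|x-x'\|+l_Y\|y-y'\|
\end{aligned}\tag{2.1}
$$

with positive constants. Put $L=\max\{L_X,L_Y\}$. The regularized objective is

$$E_\beta(p,q)=\iint K\,dp\,dq+\beta^{-1}H(p)-\beta^{-1}H(q).$$

The players feel the potentials

$$V_q(x)=\int\big(K(x,y)-K(0,y)\big)\,q(dy),\qquad U_p(y)=-\int\big(K(x,y)-K(x,0)\big)\,p(dx).$$

Two-timescale mean-field GDA is the evolution of $p_t=\mathrm{Law}(X_t)$ and $q_t=\mathrm{Law}(Y_t)$ under

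$$
dX_t=-\nabla V_{q_t}(X_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad
dY_t=-\eta\nabla U_{p_t}(Y_t)\,dt+\sqrt{2\eta/\beta}\,dB'_t. \tag{2.2}
$$

By (2.1), this system is well posed in $\mathcal P_1$ and preserves $\mathcal P_2$. Under the assumptions of Section 4, $E_\beta$ has a unique saddle point, which satisfies

$$p^*\propto e^{-\beta V_{q^*}},\qquad q^*\propto e^{-\beta U_{p^*}}\tag{2.3}$$

(Appendix A). We measure the distance to it by

$$\mathcal W_1(t)=W_1(p_t,p^*)+W_1(q_t,q^*),\qquad \mathcal W_2(t)^2=W_2^2(p_t,p^*)+\eta^{-1}W_2^2(q_t,q^*).$$

### 2.2 Summary of the results

In [2], each of the functions $V=K(\cdot,y)$ and $V=-K(x,\cdot)$ is assumed to satisfy

$$
\langle\nabla V(z)-\nabla V(z'),z-z'\rangle\ge
\begin{cases}\kappa\|z-z'\|^2,&\|z-z'\|\ge R,\\-m\|z-z'\|^2,&\|z-z'\|<R.\end{cases}\tag{2.4}
$$

The bound $\mathcal W_1(t)\le C_0e^{-ct}\mathcal W_1(0)$ is proved there when $\beta mR^2\le2\pi$ and $L_XL_Y$ is small. We prove it for all values of $L_X,L_Y,l_X,l_Y$ and $\eta$, provided each player's constants satisfy

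$$64\,\beta mR^2<\min\{1,\kappa/m\}.\tag{2.5}$$

We also prove it at every temperature under a weaker interaction condition than that of [2]. Precise statements are in Section 4.

## 3 Approximate convexity along optimal transport

For $\kappa,m,A>0$, let $\mathcal C(\kappa,m,A)$ be the class of functions $V$ on $\mathbb R^d$ with two properties:

- $V+\frac m2\|\cdot\|^2$ is convex;
- $V=C+g$, where $C-\frac\kappa2\|\cdot\|^2$ is convex and $0\le g\le A$.

**Lemma 3.1.**

(a) *Condition (2.4) implies $V\in\mathcal C(\kappa,m,A)$ with $A=(m+\kappa)R^2/2$.*

(b) *The class $\mathcal C(\kappa,m,A)$ is closed under averaging.*

(c) *If $V\in\mathcal C(\kappa,m,A)$ and $\nu\propto e^{-\beta V}$, then $\mathrm{KL}(p|\nu)\ge\frac{\beta\kappa}2e^{-\beta A}W_2^2(p,\nu)$ for all $p\in\mathcal P_2$.*

*Proof.* Let $\tilde V=V-\frac\kappa2\|\cdot\|^2$.

(a) Semiconvexity is immediate. For a unit vector $e$, (2.4) gives
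$$\langle\nabla\tilde V(z+re)-\nabla\tilde V(z),e\rangle\ge-(m+\kappa)r\,\mathbf 1_{r<R}.$$
Integrating in $r$ yields $\tilde V(z')\ge\tilde V(z)+\langle\nabla\tilde V(z),z'-z\rangle-A$. The supremum of the right side over $z$ is a convex function of $z'$ lying between $\tilde V-A$ and $\tilde V$.

(b) The decomposition $V=C+g$ exists if and only if $\tilde V(\sum\alpha_iz_i)\le\sum\alpha_i\tilde V(z_i)+A$ for all finite convex combinations. For the "if" direction, use the convex envelope of $\tilde V$. Both this inequality and semiconvexity are preserved by averaging.

(c) By the Bakry–Émery and Holley–Stroock criteria, $\nu$ satisfies a logarithmic Sobolev inequality with constant $\beta\kappa e^{-\beta A}$. The Otto–Villani theorem gives the stated transport inequality. See [4] for all three results. ∎

For the rest of the section, fix $V_*,V\in\mathcal C(\kappa,m,A)$ with Lipschitz gradients, and let $\nu\propto e^{-\beta V_*}$. Let $p\in\mathcal P_2$ satisfy $h:=\mathrm{KL}(p|\nu)<\infty$. Let $(Z_0,Z_1)$ be the $W_2$-optimal coupling of $(\nu,p)$, and put $Z_s=(1-s)Z_0+sZ_1$. We need a lower bound on

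$$\mathcal B_V=\mathbb E\big[V(Z_0)-V(Z_1)-\langle\nabla V(Z_1),Z_0-Z_1\rangle\big].$$

Semiconvexity gives only $\mathcal B_V\ge-\frac m2W_2^2(p,\nu)$. We will replace $-m$ by almost $+\kappa$, at the cost of a small multiple of $h$. The tool is an expansion along $Z_s$ that requires no regularity of the test function. Set

$$\xi=\log\frac{dp}{d\nu}(Z_1),\qquad a=\frac{\beta m}2\|Z_1-Z_0\|^2,$$

so that $\mathbb E\xi=h$.

**Lemma 3.2.** *For a Borel function $0\le\phi\le M$ and $s\in[0,1]$, define $r_\phi(s)$ by*

$$\mathbb E\phi(Z_s)=\mathbb E\phi(Z_0)+s\,\mathbb E[\phi(Z_s)\xi]-r_\phi(s).\tag{3.1}$$

*Then*

$$-Ms(1-s)\,\mathbb Ea\le r_\phi(s)\le Ms\big(h+(1-s)\mathbb Ea\big).\tag{3.2}$$

*Moreover, every bounded random variable $\zeta$ satisfies*

$$\mathbb E|\zeta\xi|\le\sqrt{2h\,\mathbb E\zeta^2}+h\|\zeta\|_\infty.\tag{3.3}$$

*Proof.* We use McCann's change of variables theorem [15]. It states that $Z_1=\nabla\psi(Z_0)$ with $\psi$ convex, that $Z_s$ has a density $\mu_s$, and that almost surely

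$$\mu_s(Z_s)\det\big((1-s)I+s\nabla^2\psi(Z_0)\big)=\nu(Z_0),$$

where $\nabla^2\psi$ is the Alexandrov Hessian. Concavity of $\log\det$ and semiconvexity of $V_*$ give

$$
\begin{aligned}
\log\mu_s(Z_s)&\le(1-s)\log\nu(Z_0)+s\log p(Z_1),\\
\beta V_*(Z_s)&\le(1-s)\beta V_*(Z_0)+s\beta V_*(Z_1)+s(1-s)a.
\end{aligned}
$$

Adding these, we get $\log(\mu_s/\nu)(Z_s)\le s\xi+s(1-s)a$. Since $e^{-u}\ge1-u$,

$$\mathbb E\phi(Z_0)\ge\mathbb E\Big[\phi(Z_s)\frac{\nu}{\mu_s}(Z_s)\Big]\ge\mathbb E\big[\phi(Z_s)\big(1-s\xi-s(1-s)a\big)\big].$$

This proves the lower bound in (3.2). Applying it to $M-\phi$ and using $r_\phi(s)+r_{M-\phi}(s)=Msh$ proves the upper bound.

For (3.3), let $\ell=e^{-\xi}-1+\xi\ge0$. Since $\mathbb Ee^{-\xi}\le1$, we have $\mathbb E\ell\le h$. If $\xi\le0$, then $\ell\ge\xi^2/2$. If $\xi\ge0$, then $(2+\xi)\ell\ge\xi^2$, because $(2+\xi)e^{-\xi}\ge2-\xi$. In both cases $|\xi|\le\sqrt{2\ell}+\ell$. The Cauchy–Schwarz inequality now gives (3.3). ∎

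**Theorem 3.3.** *Suppose $\delta:=\big(\beta A\max\{1,m/\kappa\}\big)^{1/3}\le1/4$. Then*

$$\mathcal B_V\ge(1-4\delta)\frac\kappa2W_2^2(p,\nu)-\frac{3\delta}\beta\,h.\tag{3.4}$$

*Consequently,*

$$\beta^{-1}h+\mathcal B_V\ge\max\Big\{(1-4\delta)\,\kappa W_2^2(p,\nu),\ \frac h{4\beta}\Big\}.\tag{3.5}$$

*Proof.* Multiplying $V,V_*,\kappa,m,A$ by $\beta$, we may assume $\beta=1$. Increasing $m$ if necessary, we may assume $m\ge\kappa$. Neither operation changes $\delta$. Put

$$\theta=\delta\kappa/m,\qquad s=1-\theta,\qquad s'=1-2\theta,\qquad N=\tfrac\kappa2W_2^2(p,\nu).$$

Then

$$\theta\le\delta,\qquad A=\delta^2\theta,\qquad\theta\,\mathbb Ea=\delta N.\tag{3.6}$$

**Step 1: reduction to a finite difference.** For a function $\phi$, define

$$\mathcal D\phi=\frac{\mathbb E\phi(Z_1)-\mathbb E\phi(Z_s)}\theta-\frac{\mathbb E\phi(Z_s)-\mathbb E\phi(Z_0)}s .$$

The function $F(t)=\mathbb EV(Z_t)+t^2\mathbb Ea$ is convex. Therefore

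$$\mathcal B_V+\mathbb Ea=F'(1)-F(1)+F(0)\ge\frac{F(1)-F(s)}\theta-F(1)+F(0)=s(\mathcal DV+\mathbb Ea).$$

Write $V=C+g$ and $P=\mathcal DC$. Since $t\mapsto\mathbb EC(Z_t)-t^2N$ is convex, we obtain

$$\mathcal B_V\ge s(P+\mathcal Dg)-\delta N,\qquad P\ge N.\tag{3.7}$$

**Step 2: expansion of $g$.** Set

$$u_+=g(Z_1)-g(Z_s),\qquad u_-=g(Z_{s'})-g(Z_s),\qquad S=\mathbb E[u_+^2+u_-^2].$$

By (3.1),

$$
\begin{aligned}
\theta\,\mathcal Dg&=\big(\mathbb Eg(Z_1)-\mathbb Eg(Z_0)\big)-\frac{\mathbb Eg(Z_s)-\mathbb Eg(Z_0)}s\\
&=\mathbb E[u_+\xi]-r_g(1)+\frac{r_g(s)}s.
\end{aligned}
$$

By (3.2) and (3.3), the right side is at least $-\sqrt{2hS}-2Ah-A\theta\,\mathbb Ea$. Hence

$$\mathcal Dg\ge-\frac{\sqrt{2hS}}\theta-2\delta^2h-\delta^3N.\tag{3.8}$$

**Step 3: expansion of $g^2$.** To bound $S$, consider

$$w_+=g^2(Z_1)-g^2(Z_s),\qquad w_-=g^2(Z_{s'})-g^2(Z_s).$$

These satisfy $w_\pm=u_\pm^2+2g(Z_s)u_\pm$ and $|w_\pm|\le\min\{A^2,2A|u_\pm|\}$. Since $1+s'=2s$, (3.1) gives

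$$\mathbb E[w_++w_-]=\mathbb E[(w_++s'w_-)\xi]-r_{g^2}(1)+2r_{g^2}(s)-r_{g^2}(s').$$

By (3.3), the first term is at most $4A\sqrt{hS}+2A^2h\le S/2+10A^2h$. By (3.2), the three remainders together contribute at most $2A^2h+4A^2\theta\,\mathbb Ea$. Thus

$$\mathbb E[w_++w_-]\le S/2+12A^2h+4A^2\delta N.\tag{3.9}$$

For a lower bound, let $\Gamma=C(Z_1)-2C(Z_s)+C(Z_{s'})\ge0$. Semiconvexity of $V$ gives $u_++u_-\ge-2\theta^2a-\Gamma$. The convex function $t\mapsto\mathbb EC(Z_t)$ has at least as large a slope on $[s',s]$ as on $[0,s]$, so $\mathbb E\Gamma\le\theta P$. Using $0\le g\le A$, we get

$$\mathbb E[w_++w_-]=S+2\,\mathbb E\big[g(Z_s)(u_++u_-)\big]\ge S-2A\theta(2\delta N+P).\tag{3.10}$$

Combine (3.9) and (3.10), and use (3.6), $N\le P$ and $\delta\le1/4$:

$$\frac S{\theta^2}\le\delta^2\big(4P+8\delta N+8\delta^3N+24\delta^2h\big)\le\delta^2(7P+2h).$$

**Step 4: conclusion.** We have $\sqrt{2h(7P+2h)}\le2h+\frac14(7P+2h)$. So (3.8) gives

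$$\mathcal Dg\ge-\delta\big(\tfrac52h+\tfrac74P\big)-\tfrac12\delta h-\tfrac1{16}\delta P\ge-\delta(3h+2P).$$

By (3.7), $\mathcal B_V\ge(1-\delta)(1-2\delta)N-3\delta h-\delta N$, which implies (3.4).

It follows that $h+\mathcal B_V\ge(1-3\delta)h+(1-4\delta)N\ge h/4$. Lemma 3.1(c) also gives $h\ge e^{-A}N\ge(1-\delta)N$. Hence $h+\mathcal B_V\ge2(1-4\delta)N$, and (3.5) is proved. ∎

## 4 Convergence of the continuous game

Together with (2.1), the first assumption below is that of [2], except that the two radii may differ.

**Assumption 1.** Every $K(\cdot,y)$ satisfies (2.4) with positive constants $(\kappa_x,m_x,R_x)$. Every $-K(x,\cdot)$ satisfies it with positive constants $(\kappa_y,m_y,R_y)$.

**Assumption 2.** Every $K(\cdot,y)$ lies in $\mathcal C(\kappa_x,m_x,A_x)$. Every $-K(x,\cdot)$ lies in $\mathcal C(\kappa_y,m_y,A_y)$.

By Lemma 3.1, Assumption 1 implies Assumption 2 with

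$$A_i=(m_i+\kappa_i)R_i^2/2,\qquad i\in\{x,y\}.\tag{4.1}$$

Both assumptions pass to the averages $V_q$ and $U_p$. Define

$$\Theta_i=\beta A_i\max\Big\{1,\frac{m_i}{\kappa_i}\Big\},\qquad
\lambda=\min\Big\{(1-4\Theta_x^{1/3})\kappa_x,\ \eta(1-4\Theta_y^{1/3})\kappa_y\Big\}.$$

**Theorem 4.1.** *Let Assumption 2 hold with $\Theta_x,\Theta_y<1/64$. For every $\eta>0$, all values of the constants in (2.1), and all $p_0,q_0\in\mathcal P_2$,*

$$\mathcal W_2(t)\le e^{-\lambda t}\,\mathcal W_2(0),\qquad t\ge0.\tag{4.2}$$

*Moreover, for $t\ge1$,*

$$\mathrm{KL}(p_t|p^*)+\mathrm{KL}(q_t|q^*)\le\beta\Big(2+\frac{\eta L^2}4\Big)e^{-2\lambda(t-1)}\,\mathcal W_2(0)^2.\tag{4.3}$$

The second theorem uses a quantity from [2]. Under Assumption 1, let $\tilde\kappa_x(r)\in[0,m_x]$ be the least nonnegative number such that

$$\langle\nabla V_{q_t}(z)-\nabla V_{q_t}(z'),z-z'\rangle\ge-\tilde\kappa_x(r)\,r^2\quad\text{whenever }t\ge0,\ \|z-z'\|=r.$$

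Define $\tilde\kappa_y$ in the same way from $U_{p_t}$, and set

$$G_i=\Big(\frac1{\kappa_i}+\frac{\beta R_i^2}8\Big)\exp\Big(\frac\beta4\int_0^{R_i}r\tilde\kappa_i(r)\,dr\Big)\le\Big(\frac1{\kappa_i}+\frac{\beta R_i^2}8\Big)e^{\beta m_iR_i^2/8}.$$

**Theorem 4.2.** *Let Assumption 1 hold, and let $\eta>0$ and $p_0,q_0\in\mathcal P_1$.*

(i) *If $\Theta_x,\Theta_y<1/64$ with $A_i$ as in (4.1), then for any interaction strength*
$$\mathcal W_1(t)\le2\big(1+(1+\eta)Lt\big)e^{-\lambda t}\,\mathcal W_1(0).$$

(ii) *If $\sigma:=(L_XL_YG_xG_y)^{1/2}<1$, then with no further restriction on $\beta$*
$$\mathcal W_1(t)\le C_0e^{-ct}\,\mathcal W_1(0),\qquad c=(1-\sigma)\min\{G_x^{-1},\eta G_y^{-1}\}.$$
*Here $C_0$ depends only on $\eta,L_X,L_Y$ and the constants $\kappa_i,G_i$.*

**Remark 4.3.** Assumption 1 remains true when $\kappa_i$ is replaced by $\min\{\kappa_i,m_i\}$. After this replacement, (2.5) implies the hypothesis of (i). So every payoff satisfying Assumption 1 is covered at high enough temperature. The limiting rate $\min\{\kappa_x,\eta\kappa_y\}$ is attained by $K=\frac{\kappa_x}2\|x\|^2-\frac{\kappa_y}2\|y\|^2$.

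**Remark 4.4.** In the notation of [2, Theorem 5.1], the interaction hypotheses there imply $L_XL_Y\le\frac14c_1c_2\varphi_1(R)\varphi_2(R)$. The formula for $c_1$ gives $c_1^{-1}\ge\kappa_x^{-1}+\beta R^2/8$, so $c_1\varphi_1(R)\le G_x^{-1}$. The same holds for the other player. Those hypotheses therefore imply $\sigma\le1/2$, and (ii) applies.

**Proof of Theorems 4.1 and 4.2.** Part 1 differentiates $W_2^2$ along a linear diffusion. Part 2 cancels the interaction and proves Theorem 4.1. Part 3 records a reflection coupling estimate, and Part 4 deduces Theorem 4.2.

**Part 1.** Regard $(p_t,q_t)$ as given, so that the two equations in (2.2) become linear. Let $(\hat p_t,\hat q_t)$ be the laws of their solutions started from arbitrary $\hat p_0,\hat q_0\in\mathcal P_2$. These curves are continuous in $W_2$.

Fix $t$, and let $(Z_0,Z_1)$ be the optimal coupling of $(p^*,\hat p_t)$. We claim that

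$$D^+\tfrac12W_2^2(\hat p_t,p^*)\le\beta^{-1}\big(H(p^*)-H(\hat p_t)\big)+\mathbb E\langle\nabla V_{q_t}(Z_1),Z_0-Z_1\rangle.\tag{4.4}$$

Let $\mu_\tau=(\mathrm{id}-\tau\nabla V_{q_t})_\#\hat p_t$ and $\tilde\mu_\tau=\mu_\tau*\mathcal N(0,2\tau\beta^{-1}I)$. Then $\tilde\mu_\tau$ is the law of one Euler step. The drift along the process is continuous in mean square, so $W_2(\hat p_{t+\tau},\tilde\mu_\tau)=o(\tau)$. The coupling $(Z_0,Z_1-\tau\nabla V_{q_t}(Z_1))$ gives

$$\tfrac12W_2^2(\mu_\tau,p^*)\le\tfrac12W_2^2(\hat p_t,p^*)+\tau\,\mathbb E\langle\nabla V_{q_t}(Z_1),Z_0-Z_1\rangle+O(\tau^2).$$

The integrated evolution variational inequality for the heat flow [1, Chapter 11] states that

$$\tfrac12W_2^2(\tilde\mu_\tau,p^*)\le\tfrac12W_2^2(\mu_\tau,p^*)+\tau\beta^{-1}\big(H(p^*)-H(\tilde\mu_\tau)\big).$$

Since $H$ is lower semicontinuous for $W_2$, (4.4) follows. The same inequality holds for $\hat q_t$, with $U_{p_t}$ in place of $V_{q_t}$ and the right side multiplied by $\eta$.

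If either entropy is infinite, the corresponding Dini derivative is $-\infty$ and the differential inequalities below hold trivially. We therefore assume both are finite.

**Part 2.** In (4.4), replace $V_{q_t}$ by $V_{\hat q_t}$. By (2.1), the error is at most $L_YW_1(q_t,\hat q_t)\,W_2(\hat p_t,p^*)$. By (2.3) and the definition of $\mathcal B$,

$$
\begin{aligned}
\beta^{-1}\big(H(p^*)-H(\hat p_t)\big)&=-\beta^{-1}\mathrm{KL}(\hat p_t|p^*)+\int V_{q^*}\,d(\hat p_t-p^*),\\
\mathbb E\langle\nabla V_{\hat q_t}(Z_1),Z_0-Z_1\rangle&=-\mathcal B_{V_{\hat q_t}}-\int V_{\hat q_t}\,d(\hat p_t-p^*).
\end{aligned}
$$

The sum of these two lines is $-\mathcal J_x-\mathcal I$, where

$$\mathcal J_x=\beta^{-1}\mathrm{KL}(\hat p_t|p^*)+\mathcal B_{V_{\hat q_t}},\qquad \mathcal I=\iint K\,d(\hat p_t-p^*)\,d(\hat q_t-q^*).$$

For the second player, the same computation gives $\eta(-\mathcal J_y+\mathcal I)$, with $\mathcal J_y$ defined analogously. Put

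$$d_t^2=W_2^2(\hat p_t,p^*)+\eta^{-1}W_2^2(\hat q_t,q^*),\qquad\varepsilon_t=L_YW_1(q_t,\hat q_t)+\sqrt\eta\,L_XW_1(p_t,\hat p_t).$$

The term $\mathcal I$ cancels, and we obtain

$$D^+\tfrac12d_t^2\le-\mathcal J_x-\mathcal J_y+\varepsilon_td_t.\tag{4.5}$$

Suppose $\Theta_x,\Theta_y<1/64$. Apply Theorem 3.3 with $(V_*,V)=(V_{q^*},V_{\hat q_t})$ and with $(V_*,V)=(U_{p^*},U_{\hat p_t})$. This gives $\mathcal J_x+\mathcal J_y\ge\lambda d_t^2$. Consequently $D^+(e^{2\lambda t}d_t^2+\alpha)^{1/2}\le e^{\lambda t}\varepsilon_t$ for every $\alpha>0$. Integrating and letting $\alpha\to0$,

$$d_t\le e^{-\lambda t}d_0+\int_0^te^{-\lambda(t-u)}\varepsilon_u\,du.\tag{4.6}$$

Now take $(\hat p_0,\hat q_0)=(p_0,q_0)$. Then $(\hat p_t,\hat q_t)=(p_t,q_t)$ and $\varepsilon_t=0$, which proves (4.2).

Let $\mathcal H_t$ denote the left side of (4.3). By (3.5) and (4.5), $D^+\frac12d_t^2\le-\mathcal H_t/(4\beta)$. Hence
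$$\inf_{s\in[t-1,t]}\mathcal H_s\le2\beta d_{t-1}^2.$$
On $[s,t]$, compare each process with the stationary one. Their drifts differ by a bounded function, so Girsanov's theorem and the data processing inequality give

$$\mathcal H_t\le\mathcal H_s+\frac\beta4\int_s^t\big(L_Y^2W_1^2(q_u,q^*)+\eta L_X^2W_1^2(p_u,p^*)\big)\,du\le\mathcal H_s+\frac{\beta\eta L^2}4d_{t-1}^2.$$

Taking the infimum over $s$ and using (4.2) proves (4.3).

**Part 3.** Let Assumption 1 hold, and drop the subscript $x$. Define $f$ by $f(0)=0$ and

$$
f'(r)=\begin{cases}\Big(\dfrac1\kappa+\dfrac\beta8(R^2-r^2)\Big)\exp\Big(\dfrac\beta4\displaystyle\int_r^Ru\tilde\kappa(u)\,du\Big),&r\le R,\\[2mm]1/\kappa,&r\ge R.\end{cases}
$$

The function $f'$ is Lipschitz and nonincreasing, with $\kappa^{-1}\le f'\le G$. So the transport cost $W_f$ associated with $f(\|z-z'\|)$ is a metric, and $\kappa^{-1}W_1\le W_f\le GW_1$. Differentiation gives

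$$\tfrac4\beta f''+\tilde\kappa(r)\,rf'\le-r\ \text{ a.e. on }(0,R),\qquad\tfrac4\beta f''-\kappa rf'=-r\ \text{ on }(R,\infty).$$

Take two solutions of the linear $X$-equation, with laws $\mu_t$ and $\mu'_t$. Couple them optimally for $W_f$ at time $s$. Then couple them by reflection until they meet, and keep them equal afterwards [9].

Before they meet, their distance $r_t$ has diffusion coefficient $\sqrt{8/\beta}$. Its drift is at most $\tilde\kappa(r_t)r_t$ when $r_t<R$, and at most $-\kappa r_t$ otherwise. The Itô–Tanaka formula therefore yields

$$W_f(\mu_t,\mu'_t)\le W_f(\mu_s,\mu'_s)-\int_s^tW_1(\mu_u,\mu'_u)\,du.\tag{4.7}$$

In particular,

$$W_1(\mu_t,\mu'_t)\le\kappa G\,e^{-t/G}\,W_1(\mu_0,\mu'_0).\tag{4.8}$$

Both estimates hold for the $Y$-equation with time multiplied by $\eta$.

**Part 4.** For (i), note that $\kappa_iG_i\le e^{\beta A_i/4}\le e^{\Theta_i/4}$. Thus $\kappa_iG_i\le2$ and $G_i^{-1}\ge(1-4\Theta_i^{1/3})\kappa_i$.

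Choose $(\hat p_0,\hat q_0)=(p^*,q^*)$ in Part 1, so that $d_0=0$. By (4.8),

$$W_1(p_t,\hat p_t)+W_1(q_t,\hat q_t)\le2e^{-\lambda t}\,\mathcal W_1(0).$$

Inserting this in (4.6) gives $d_t\le2L\sqrt{1+\eta}\;te^{-\lambda t}\,\mathcal W_1(0)$. Also $W_1(\hat p_t,p^*)+W_1(\hat q_t,q^*)\le\sqrt{1+\eta}\,d_t$. The triangle inequality proves (i).

For (ii), start the linear $X$-equation from $p^*$ at time $t$. By synchronous coupling with the stationary process, its law at time $t+\tau$ is within $\tau L_YW_1(q_t,q^*)+o(\tau)$ of $p^*$ in $W_1$. Combining this with (4.7), and arguing likewise for $Y$,

$$
\begin{aligned}
D^+W_{f_x}(p_t,p^*)&\le-W_1(p_t,p^*)+G_xL_YW_1(q_t,q^*),\\
\eta^{-1}D^+W_{f_y}(q_t,q^*)&\le-W_1(q_t,q^*)+G_yL_XW_1(p_t,p^*).
\end{aligned}
$$

Let $\omega=G_xL_Y/\sigma$ and $\Lambda_t=W_{f_x}(p_t,p^*)+\omega\eta^{-1}W_{f_y}(q_t,q^*)$. Then

$$D^+\Lambda_t\le-(1-\sigma)\big(W_1(p_t,p^*)+\omega W_1(q_t,q^*)\big)\le-c\Lambda_t.$$

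Since $\Lambda_t$ is comparable to $\mathcal W_1(t)$, this proves (ii). ∎

## 5 Sharpness of the temperature condition

The first example shows that the threshold $1/64$ for monotone decay cannot be raised above $40$, even when $\beta A$ is arbitrarily small. The factor $m/\kappa$ in $\Theta$ is therefore necessary in Theorem 4.1.

**Proposition 5.1.** *Let $\beta=1$ and $K(x,y)=V(x)-y^2/2$ on $\mathbb R^2$, where $V(x)=\epsilon^2x^2/40+\epsilon\cos x$. Assumption 2 holds with $(\kappa_x,m_x,A_x)=(\epsilon^2/20,\epsilon,2\epsilon)$ and with $\Theta_y$ arbitrarily small. For small $\epsilon>0$ we have $\Theta_x=40$, and some solution satisfies $\mathcal W_2(t)>\mathcal W_2(0)$ for all small $t>0$.*

*Proof.* The constants are immediate. Take $q_0=q^*$ and $p_0=T_\#p^*$, where $T=\mathrm{id}+u$ and $u(x)=2\pi+\epsilon\cos x$. The map $T$ is increasing, so a primitive $\chi$ of $\mathrm{id}-T^{-1}$ is a Kantorovich potential. By duality,

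$$\tfrac12W_2^2(p_t,p^*)-\tfrac12W_2^2(p_0,p^*)\ge\int\chi\,d(p_t-p_0).$$

Using $\int(u'-V'u)\,dp^*=0$, the derivative of the right side at $t=0$ is

$$
\begin{aligned}
\int(\chi''-V'\chi')\,dp_0&=-\int\Big(\frac{u'^2}{1+u'}+(V'\circ T-V')\,u\Big)dp^*\\
&=\epsilon^2\int\Big(2\pi\cos^2x-\sin^2x-\frac{\pi^2}5\Big)dp^*+O(\epsilon^3).
\end{aligned}
$$

The density of $p^*$ with respect to $\mathcal N(0,20/\epsilon^2)$ is $1+O(\epsilon)$. So the last integral tends to $\pi-\frac12-\frac{\pi^2}5>0$. ∎

The second example concerns convergence itself. Its mechanism, fast rotation with variance control over each period, is due to Mourrat and Pillaud-Vivien [17]. Their quartic payoff violates (2.1), so we give a version that satisfies it.

Let $J_0,J_1$ be the Bessel functions of the first kind. Let $r_0\approx2.405$ be the first positive zero of $J_0$, and put $b=2J_1(r_0)/r_0\approx0.432$.

**Proposition 5.2.** *Let $\eta=1$ and $K(x,y)=F(x)+Lxy-F(y)$, where $F(x)=\frac b2x^2+\cos x$. Assumption 1 holds with $(\kappa,m,R)=(1/5,1,10)$ for both players. For all sufficiently large $\beta$ and $L$, some solution does not converge to the MNE.*

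*Proof.* We have $F''\ge-1$, and $(F'(x)-F'(x'))(x-x')\ge br^2-2r$ with $r=|x-x'|$. This gives Assumption 1. By symmetry and uniqueness, $p^*$ and $q^*$ have mean zero.

Let $z=\mathbb EX+i\,\mathbb EY$. Let $\tilde X,\tilde Y$ be the centered variables, and put $v=\mathbb E[\tilde X^2+\tilde Y^2]$. Then

$$
\begin{aligned}
\dot z&=(iL-b)z+\mathbb E\sin X+i\,\mathbb E\sin Y,\\
\tfrac12\dot v&=-bv+\mathbb E[\tilde X\sin X+\tilde Y\sin Y]+2/\beta.
\end{aligned}
$$

Suppose $r=|z_0|\le3$, $v_0\le1$, $\beta\ge1$ and $\tau:=2\pi/L\le1$. The equations for $\tilde X,\tilde Y$ contain no term proportional to $L$. So for $t\in[0,\tau]$, with absolute implied constants,

$$z_t=e^{iLt}z_0+O(\tau),\qquad\|\tilde X_t-\tilde X_0\|_{L^2}+\|\tilde Y_t-\tilde Y_0\|_{L^2}=O(\sqrt\tau).$$

Over $\phi\in[0,2\pi]$, the average of $\sin(\zeta+r\cos\phi)$ is $J_0(r)\sin\zeta$. The average of $\cos\phi\,\sin(\zeta+r\cos\phi)$ is $J_1(r)\cos\zeta$. Integrating over one period gives

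$$
\begin{aligned}
|z_\tau|^2-r^2&=2\tau\big[\Psi(r)+O(v_0+\sqrt\tau)\big],\qquad\Psi(r):=2rJ_1(r)-br^2,\\
v_\tau-v_0&\le2\tau\big[-(b-|J_0(r)|)\,v_0+2/\beta+O(\sqrt\tau)\big].
\end{aligned}
$$

We have $\Psi(r_0)=0$. Since $(rJ_1)'=rJ_0$, also $\Psi'(r_0)=-2br_0<0$. Make the following choices in order:

1. Choose $\epsilon<1/4$ so that $\Psi'<0$ and $|J_0|\le b/2$ whenever $|r-r_0|\le2\epsilon$.
2. Choose $\bar v\le1$ so that the error $O(\bar v)$ is below $\frac12\min|\Psi(r_0\pm\epsilon)|$.
3. Take $\beta\ge8/(b\bar v)$ and $\tau$ sufficiently small.

Suppose $|r-r_0|\le2\epsilon$ and $v_0\le\bar v$. The second estimate gives $v_\tau\le\bar v$. By the first, $|z|$ changes by at most $\epsilon$ over the period, and it moves toward $r_0$ if $|r-r_0|\ge\epsilon$. Both conditions therefore hold again at time $\tau$. By induction, $|z_{n\tau}|\ge r_0-2\epsilon$ for all $n$. ∎

Rescaling $K$ and space preserves $\beta mR^2$ and $m/\kappa$, and decreasing $\kappa$ preserves Assumption 1. Hence nonconvergent games exist whenever $m\ge5\kappa$ and $\beta mR^2$ exceeds a universal constant. Together with (2.5), this shows that at any fixed ratio $m/\kappa\ge5$, the temperature above which all games in the class converge has order $mR^2$.

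## 6 Discussion

The zero-sum structure removes the interaction from the Wasserstein energy balance. Theorem 3.3 then lets the entropy absorb each player's local nonconvexity. This gives global convergence with a temperature threshold and an exponential rate that do not involve the interaction or the dimension.

Condition (2.5) is more restrictive than the condition $\beta mR^2\le2\pi$ that [2] combines with weak interaction. We have not shown that the latter suffices alone. Proposition 5.1 shows that the factor $m/\kappa$ is needed for monotone decay under Assumption 2. Whether it is needed for convergence under Assumption 1 remains open.

## Appendix A. Existence and uniqueness of the equilibrium

Let Assumption 2 hold. For $q\in\mathcal P_2$ of finite entropy, $E_\beta(\cdot,q)$ equals $\beta^{-1}\mathrm{KL}(\cdot|\pi_q)$ plus a constant, where $\pi_q\propto e^{-\beta V_q}$. Since $\pi_q$ has Gaussian tails, this relative entropy is infinite outside $\mathcal P_2$. It is weakly lower semicontinuous and has compact sublevel sets.

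The supremum $\Phi=\sup_qE_\beta(\cdot,q)$ over such $q$ has the same properties. By the Gibbs variational formula,

$$\Phi(p)=\beta^{-1}H(p)+\beta^{-1}\log\int\exp\Big(\beta\int K(x,y)\,p(dx)\Big)dy,\qquad p\in\mathcal P_2.$$

This is finite when $p$ is Gaussian, so $\Phi$ has a minimizer $p^*\in\mathcal P_2$. The measure $q^*\propto e^{-\beta U_{p^*}}$ maximizes $E_\beta(p^*,\cdot)$.

Let $p\in\mathcal P_2$ have finite entropy. The function $k(y)=\int K(x,y)\,(p-p^*)(dx)$ is Lipschitz by (2.1). Convexity of $H$ gives

$$0\le\Phi\big((1-\epsilon)p^*+\epsilon p\big)-\Phi(p^*)\le\frac\epsilon\beta\big(H(p)-H(p^*)\big)+\frac1\beta\log\int e^{\epsilon\beta k}\,dq^*.$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ yields $E_\beta(p,q^*)\ge E_\beta(p^*,q^*)$. So $(p^*,q^*)$ is a saddle point and satisfies (2.3). It is unique because $E_\beta$ is strictly convex in $p$ and strictly concave in $q$.
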